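# A Norm-Relaxed Algorithm with R-Quadratic Convergence for Subanalytic General Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** A norm-relaxed feasible direction method with a semi-penalty function is combined with a new correction, computed from function values by extrapolation along rays. Suppose that the data are continuously differentiable and subanalytic, that an extended Mangasarian–Fromovitz condition holds, and that the iterates are bounded. Then the whole sequence converges R-quadratically to a KKT point, and each iteration needs one gradient evaluation and a bounded number of function evaluations. Second derivatives, Lipschitz gradients, linear independence, second-order sufficiency, isolatedness of the limit and the Dennis–Moré condition are not required. Accuracy $\varepsilon$ costs $O(\log\log(1/\varepsilon))$ evaluations, and no deterministic first-order method improves this order. The constants depend on the problem and the run, and may be very large.

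**Keywords** General constraints, norm-relaxed algorithm, identification function, subanalytic function, global convergence, quadratic convergence

## 0 Introduction

The problem studied here is

$$
(\mathrm P)\qquad \min f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\ j\in I_1,\qquad g_j(x)=0,\ j\in I_2,
$$

where $f,g_j:\mathbb R^n\to\mathbb R$ and $I=I_1\cup I_2=\{1,\dots,m\}$. Its feasible set is denoted by $X$. Mayne and Polak [2] made feasible direction methods applicable to (P) by passing to

$$
(\mathrm P_c)\qquad \min F_c(x)=f(x)-c\sum_{j\in I_2}g_j(x)\quad\text{s.t.}\quad x\in X^+=\{x: g_j(x)\le0,\ j\in I\}.
$$

Jian, Wei, Zeng and Pan [1] combined this device with the norm-relaxed directions of Cawood and Kostreva [3] and an identification function in the sense of [4]. They proved global and superlinear convergence without strict complementarity. Their theorem assumes bounded iterates, a linear independence condition on $X^+$, twice continuous differentiability, the strong second-order sufficient condition, and a Dennis–Moré condition on the matrices.

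These assumptions have been relaxed separately for other methods. Anitescu [5] needs only the Mangasarian–Fromovitz condition and quadratic growth. Stabilized SQP needs second-order sufficiency but no constraint qualification [6], and Wu, Wang and Hu [7] recently obtained a primal quadratic rate in that setting. Semismooth SQP [8] replaces Hessians by generalized Hessians and retains regularity conditions at the solution.

More degenerate solutions have also been treated. Lee and Wright [9] analyze Newton-type steps under a Hölderian error bound. Gebken and Ulbrich [10] allow growth of higher order, using derivatives of correspondingly high order. With first-order information alone, Charisopoulos and Davis [11] obtain superlinear convergence for sharp semismooth functions with known optimal value. For semialgebraic constrained problems with Lipschitz gradients and no second-order condition, Bolte and Pauwels [12] prove convergence with linear or sublinear rate estimates.

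We show that for subanalytic data a quadratic rate requires no second-order assumption at all. This class contains the real-analytic functions, the continuous semialgebraic functions and their compositions. We know of no earlier quadratic rate in this generality for a first-order method on nonconvex constrained problems. For $C^1$ data, under an extended Mangasarian–Fromovitz condition and with bounded iterates, the algorithm has the following properties:

- The iterates lie in $X^+$, the penalty parameter changes finitely often, and all accumulation points are KKT points (Theorem 2.1).
- For subanalytic data, the whole sequence converges R-quadratically, with a bounded number of evaluations per iteration. A subsequence with bounded gaps, selected as the algorithm runs, converges Q-quadratically (Theorem 3.1 and Corollary 3.1).
- For $C^2$ data, subanalytic or not, Q-superlinear convergence is retained under linear independence and strong second-order sufficiency, provided the matrices are difference Hessians or satisfy a Dennis–Moré condition (Theorem 3.2).

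The new ingredient is the following observation. Expand a subanalytic function in fractional powers along a generic ray that starts near a KKT point. Unless the function is flat there, one coefficient of the expansion gives a smooth regular equation for the starting point, and the KKT point solves it. Richardson extrapolation computes this coefficient from function values, and the equation eliminates one variable. The use of Euler's identity to locate the center of a homogeneous function goes back to Jacobson and Oksman [13]. The successive elimination resembles deflation [14] and hypersurfaces of maximal contact in resolution of singularities.

The result is asymptotic and assumes exact arithmetic. The correction enumerates a finite but very large set of choices, and it evaluates the data at auxiliary points outside $X^+$. We do not claim that it is competitive with [1] in computation.

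## 1 Description of algorithm

We use the notation

$$
\begin{gathered}
I_1(x)=\{j\in I_1:g_j(x)=0\},\qquad I(x)=I_1(x)\cup I_2,\qquad g_0=f,\\
h(x)=-\sum_{j\in I_2}g_j(x),\qquad V(x)=\sum_{j\in I_1}\max\{0,g_j(x)\}+\sum_{j\in I_2}|g_j(x)|,\\
L(x,\lambda)=f(x)+\sum_{j\in I}\lambda_jg_j(x),\qquad
\Phi(x,\lambda)=\big(\nabla_xL(x,\lambda),\ \min\{-g_{I_1}(x),\lambda_{I_1}\},\ g_{I_2}(x)\big).
\end{gathered}
$$

Thus $F_c=f+ch$, and the zeros of $\Phi$ are the KKT pairs of (P). The letter $C$ denotes constants independent of the iteration index.

**Assumption H1** The functions $f$ and $g_j$ are continuously differentiable on $\mathbb R^n$.

**Assumption H2** At each $x\in X^+$, the vectors $\nabla g_j(x)$, $j\in I_2$, are linearly independent, and some $p$ satisfies $\nabla g_j(x)^Tp=0$ for $j\in I_2$ and $\nabla g_j(x)^Tp<0$ for $j\in I_1(x)$.

H2 is weaker than the linear independence of $\{\nabla g_j(x):j\in I(x)\}$ assumed in [1]. It implies that each $x\in X^+$ admits a vector $w$ with

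$$
\nabla g_j(x)^Tw\le-1,\qquad j\in I(x).\tag{1.1}
$$

At an iterate $x^k\in X^+$, the penalty parameter is updated using the solution $(p^k,\xi_k)$ of

$$
\min\ \|p\|^2+\xi^2\quad\text{s.t.}\quad g_j(x^k)+\nabla g_j(x^k)^Tp=0\ (j\in I_2),\quad \xi g_j(x^k)+\nabla g_j(x^k)^Tp\le0\ (j\in I_1).\tag{1.2}
$$

**Lemma 1.1** Under H1 and H2, problem (1.2) is feasible, and $\|p^k\|+|\xi_k|\le Ch(x^k)$ for $x^k$ in any fixed compact subset of $X^+$.

**Proof** Let $x\in X^+$ be near a fixed $\bar x\in X^+$. The least-norm solution of the equations at $x$ is $O(h(x))$. Take the vector given by H2 at $\bar x$ and project it onto the null space of $g_{I_2}'(x)$. Its inner products with $\nabla g_j(x)$, $j\in I_1(\bar x)$, are uniformly negative. Adding $C_1h(x)$ times this projection therefore gives $\nabla g_j(x)^Tp\le0$ for those $j$. The other inequality constraints are uniformly negative near $\bar x$, so $\xi=C_2h(x)$ completes a feasible pair. A finite covering finishes the proof. □

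Given $c_k>0$ and a symmetric positive definite matrix $B_k$, the master direction comes from the norm-relaxed subproblem

$$
\min_{z,d}\ z+\tfrac12d^TB_kd\quad\text{s.t.}\quad \nabla F_{c_k}(x^k)^Td\le z,\qquad g_j(x^k)+\nabla g_j(x^k)^Td\le z\ \ (j\in I).\tag{1.3}
$$

Its unique solution $(z_k,d^k)$ has nonnegative multipliers $\mu_0^k,\dots,\mu_m^k$ with sum one. Stationarity and complementarity give

$$
B_kd^k+\mu_0^k\nabla F_{c_k}(x^k)+\sum_{j\in I}\mu_j^k\nabla g_j(x^k)=0,\qquad
-z_k=(d^k)^TB_kd^k+\sum_{j\in I}\mu_j^k|g_j(x^k)|.\tag{1.4}
$$

If $\mu_0^k>0$, put $\lambda_j^k=\mu_j^k/\mu_0^k$ for $j\in I_1$ and $\lambda_j^k=\mu_j^k/\mu_0^k-c_k$ for $j\in I_2$.

When $z_k\ne0$, we use a logarithmic identification function, as in [4], and its working set:

$$
\rho_k=1/\ln(2+1/|z_k|),\qquad A_k=I_2\cup\{j\in I_1:g_j(x^k)\ge-\rho_k\}.
$$

Let $w^k$ be the least-norm solution of $\nabla g_j(x^k)^Tw\le-1$, $j\in A_k$, with $w^k=0$ if there is none. A trial point $y$ is moved toward $X^+$ by

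$$
\hat y=y+2\nu(y)w^k,\qquad \nu(y)=\max\{0,g_1(y),\dots,g_m(y)\}.\tag{1.5}
$$

Trial points are of two kinds. The first is classical. With $J_k=g_{A_k}'(x^k)$ and any matrix $H_k$, for instance $H_k=B_k$, it is

$$
y=x^k+\tilde d^k-J_k^+g_{A_k}(x^k+\tilde d^k),\qquad
\begin{pmatrix}H_k&J_k^T\\J_k&0\end{pmatrix}\begin{pmatrix}\tilde d^k\\ \tilde\lambda^k\end{pmatrix}=-\begin{pmatrix}\nabla f(x^k)\\ g_{A_k}(x^k)\end{pmatrix}.\tag{1.6}
$$

Here $J_k^+$ is the pseudoinverse. This point is omitted if the system is singular.

The second kind is the *ray correction*. Given $x\in\mathbb R^n$ and $\delta\in(0,1)$, set

$$
\delta_q=\delta^{2^{n-q}}\quad(0\le q\le n),\qquad\text{so that }\ \delta_n=\delta,\quad\delta_{q-1}=\delta_q^2 .
$$

Coordinates are eliminated one at a time. When $q$ of them remain, a map $T_q:\mathbb R^q\to\mathbb R^n$ fills in the others. We begin with the identity map $T_n$.

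An *elimination* is specified by an index $j\in\{0\}\cup I$, a vector $v$ of $q$ positive integers, integers $N,M\ge1$ and $0\le i\le M$, and one remaining coordinate, called the pivot. Let $\omega_1,\dots,\omega_{2M+1}$ solve the Vandermonde system

$$
\sum_{l=1}^{2M+1}\omega_l\,l^{e}=\begin{cases}1,&e=i,\\0,&e\ne i,\end{cases}\qquad e=-M,\dots,M,\tag{1.7}
$$

and define

$$
E(u)=\delta_q^{-i/N}\sum_{l=1}^{2M+1}\omega_l\,g_j\big(T_q(u+l^N\delta_qv)\big),\qquad u\in\mathbb R^q.\tag{1.8}
$$

Write $u=(u',\zeta)$, where $\zeta$ is the pivot, and let $\zeta_0$ be the pivot coordinate of $x$. The next map is obtained from $M$ chord steps for the equation $E=0$:

$$
\zeta_{l+1}=\zeta_l-\frac{\delta_{q-1}\,E(u',\zeta_l)}{E(u',\zeta_0+\delta_{q-1})-E(u',\zeta_0)}\quad(0\le l<M),\qquad T_{q-1}(u')=T_q(u',\zeta_M).\tag{1.9}
$$

A *plan* is a list of $n-q$ successive eliminations, $0\le q\le n$, followed by one more vector $v$ of $q$ positive integers. Its *output* is $T_q(x_{(q)}+\delta_qv)$, where $x_{(q)}$ consists of the remaining coordinates of $x$. Its *size* is the largest of the integers $N$, $M$ and the entries of the vectors $v$ that occur in it. A plan is abandoned if a denominator vanishes, or if an evaluation point or the output is farther than $\delta^{1/2}$ from $x$.

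For $\sigma\in(0,1)$, let $Y(x,\sigma,R)$ be the set of outputs of all plans of size at most $R$, run with $\delta=\sigma^{1/a}$ for $a=1,\dots,R$. For $\sigma\ge1$ this set is empty. It increases with $R$, and its points lie within $\sigma^{1/(2R)}$ of $x$. Computing it takes no gradients, and the number of function values is bounded in terms of $n$, $m$ and $R$.

**Remark 1** For $f(x)=|x-\bar x|^{3/2}$ in one variable and $t\gg|u-\bar x|$, we have $f(u+t)=t^{3/2}+\frac32(u-\bar x)t^{1/2}+\cdots$. With $v=1$, $N=2$ and $i=1$, formula (1.8) approximates the coefficient $\frac32(u-\bar x)$, which has a simple zero at $\bar x$.

**Algorithm**

*Step 0 (Initialization).* Choose $x^0\in X^+$, $\alpha\in(0,1)$, $c_{-1}>0$ and $0<b_1\le b_2$. Set $R_{-1}=3$, $z_{-1}=-1$ and $k=0$.

*Step 1 (Penalty parameter).* If $h(x^k)>0$, solve (1.2) and put $\hat c_k=1+\nabla f(x^k)^Tp^k/h(x^k)$. Otherwise put $\hat c_k=0$. Set $c_k=\max\{\hat c_k,c_{k-1}+1\}$ if $\hat c_k>c_{k-1}$, and $c_k=c_{k-1}$ otherwise.

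*Step 2 (Master direction).* Choose any symmetric $B_k$ with eigenvalues in $[b_1,b_2]$ and solve (1.3). Stop if $z_k=0$. Set $R_k=R_{k-1}+1$ if $|z_k|>|z_{k-1}|^2$, and $R_k=R_{k-1}$ otherwise.

*Step 3 (Line search).* With $\beta_k=\min\{\frac12,|z_k|\}$, let $t_k$ be the first of $1,\beta_k,\beta_k^2,\dots$ such that

$$
x^k+td^k\in X^+,\qquad F_{c_k}(x^k+td^k)\le F_{c_k}(x^k)+\alpha tz_k.\tag{1.10}
$$

*Step 4 (Corrections).* Apply (1.5) to the point (1.6) and to the points of $Y(x^k,|z_k|,R_k)$. Call a resulting point $\hat y$ *admissible* if $\hat y\in X^+$ and $\|\hat y-x^k\|\le\min\{\rho_k,|z_k|^{1/R_k}\}$.

*Step 5 (Update).* Among $x^k+t_kd^k$ and the admissible points, let $x^{k+1}$ have the least value of $F_{c_k}$. Increase $k$ and return to Step 1.

**Lemma 1.2** Under H1 and H2,

$$
\mu_0^kh(x^k)\le\|p^k\|\,\|B_kd^k\|+(1+|\xi_k|)|z_k|.\tag{1.11}
$$

If $z_k=0$, then $x^k$ is a KKT point of (P). Otherwise the line search terminates.

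**Proof** Step 1 gives $\nabla F_{c_k}(x^k)^Tp^k=\nabla f(x^k)^Tp^k-c_kh(x^k)\le-h(x^k)$, where $(p^k,\xi_k)=0$ if $h(x^k)=0$. By (1.2), $\nabla g_j(x^k)^Tp^k\le(1+|\xi_k|)|g_j(x^k)|$ for all $j\in I$. Multiplying the first equation in (1.4) by $p^k$ and using the second yields (1.11).

If $z_k=0$, then $d^k=0$ and $\mu_j^kg_j(x^k)=0$ for $j\in I$. Hence $\mu_0^k>0$ by (1.1), and $h(x^k)=0$ by (1.11). So $(x^k,\lambda^k)$ is a KKT pair.

Suppose $z_k<0$. Let $\varpi$ be a common modulus of continuity of $\nabla F_{c_k}$ and the $\nabla g_j$ on a ball containing $x^k$ and $x^k+d^k$. For $t\in(0,1]$, both $g_j(x^k+td^k)$ and $F_{c_k}(x^k+td^k)-F_{c_k}(x^k)$ are at most $tz_k+t\|d^k\|\varpi(t\|d^k\|)$. Thus (1.10) holds whenever

$$
\|d^k\|\,\varpi(t\|d^k\|)\le(1-\alpha)|z_k|,\tag{1.12}
$$

which is the case for small $t$. □

## 2 Global convergence

From now on the algorithm is assumed to generate an infinite sequence.

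**Assumption H3** The sequence $\{x^k\}$ is bounded.

**Lemma 2.1** Under H1–H3, $c_k$ is eventually constant.

**Proof** Lemma 1.1 shows that $\{\hat c_k\}$ is bounded. Each change raises $c_k$ by at least one, and no change occurs once $c_{k-1}\ge\sup_i\hat c_i$. □

Write $c$ for the final value and $F=F_c$. The values $F(x^k)$ eventually decrease strictly, and we denote their limit by $F_*$.

**Theorem 2.1** Under H1–H3, $z_k\to0$ and $x^{k+1}-x^k\to0$. For large $k$, the vectors $\lambda^k$ are defined and bounded, and

$$
\|\Phi(x^k,\lambda^k)\|^2\le C|z_k|.\tag{2.1}
$$

In particular, every accumulation point is a KKT point of (P), with objective value $F_*$.

**Proof** Steps 3 and 5 give $t_kz_k\to0$, and (1.4) shows that $\{d^k\}$ is bounded. So a single modulus $\varpi$ serves in (1.12) for all large $k$. If $|z_k|$ stayed away from zero along a subsequence, then so would $\beta_k$ and $t_k$, a contradiction. Hence $z_k\to0$. It follows that $d^k\to0$ and $\rho_k\to0$, and so $x^{k+1}-x^k\to0$.

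Suppose that $\mu_0^k\to0$ along a subsequence. Taking limits in (1.4) gives a point of $X^+$ at which a convex combination of active constraint gradients vanishes. This contradicts (1.1). So $\mu_0^k$ is eventually bounded away from zero, and $\{\lambda^k\}$ is bounded.

Lemma 1.1, (1.11) and $d^k\to0$ now give $h(x^k)\le C|z_k|$. Also $\nabla_xL(x^k,\lambda^k)=-B_kd^k/\mu_0^k$, and $\min\{|g_j(x^k)|,\lambda_j^k\}^2\le\lambda_j^k|g_j(x^k)|$ for $j\in I_1$. Together with (1.4), these relations prove (2.1). □

**Lemma 2.2** Suppose that H1–H3 hold and $\|y^k-x^k\|=o(\rho_k)$. Then for large $k$,

$$
\hat y^k\in X^+,\qquad\|\hat y^k-x^k\|\le C\|y^k-x^k\|,\qquad F(\hat y^k)\le f(y^k)+CV(y^k).
$$

**Proof** Along any subsequence converging to a point $\bar x$, we eventually have $A_k\subseteq I(\bar x)$. By (1.1), the system defining $w^k$ is therefore solvable for large $k$, and $\{w^k\}$ is bounded.

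Put $\nu=\nu(y^k)$. Then $\nu\le V(y^k)$, and $\nu\le C\|y^k-x^k\|$ because $x^k\in X^+$. This gives both inequalities. For $j\in A_k$, the mean value theorem gives $g_j(\hat y^k)\le\nu+2\nu(-1+o(1))\le0$. For $j\notin A_k$, we have $g_j(\hat y^k)\le-\rho_k+o(\rho_k)<0$. □

## 3 Strong and quadratic convergence

The following assumption replaces all second-order hypotheses.

**Assumption H4** The graphs of $f$ and the $g_j$ are subanalytic subsets of $\mathbb R^{n+1}$.

Below, *definable* means globally subanalytic. Under H1 and H4, the data and their gradients are definable on every closed ball. We use three published facts.

**(F1)** [16] Definable sets are closed under first-order definitions. Each is a finite union of connected analytic manifolds, which can be chosen compatible with finitely many given definable sets. The finite members of a definable family have bounded cardinality. The boundary of a definable subset of $\mathbb R^q$ has dimension less than $q$. The discontinuities of a definable function on a nonempty set $Z$ have a closure of dimension less than $\dim Z$.

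**(F2)** (Łojasiewicz inequality [15, 16].) If $\psi_1,\psi_2$ are continuous definable functions on a compact set and $\psi_1$ vanishes wherever $\psi_2$ does, then $|\psi_1|\le C|\psi_2|^\theta$ for some $\theta>0$. A positive definable function of $t\in(0,t_0)$ is at least $t^e$ for some integer $e\ge1$ and all small $t$.

**(F3)** (Puiseux theorem with parameters [17]; see also [18, Chapter 1].) Let $\psi:S\times[0,1]\to\mathbb R$ be continuous and definable. There are an integer $N\ge1$ and a finite partition of $S$ into definable analytic manifolds $S'$ such that $\psi(s,\tau^N)$ agrees, for $\tau\ge0$, with an analytic function on a neighborhood of $S'\times\{0\}$ in $S'\times\mathbb R$.

We first show that a bounded set of integer directions always contains a generic one.

**Lemma 3.1** Suppose that H1 and H4 hold. Let $Z\subset\mathbb R^n$ be compact and definable, and let $q,D,K$ be positive integers. There are $N$ and $R$ with the following property. For each polynomial map $P:\mathbb R^q\to\mathbb R^n$ of degree at most $D$ with $P(0)\in Z$, there is $v\in\{1,\dots,R\}^q$ such that, for every $j\in\{0\}\cup I$:

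(i) near $(v,0)$ and for $\tau\ge0$, the function $g_j(P(\tau^Nv'))$ agrees with an analytic function $G_j(v',\tau)=\sum_{r\ge0}G_{j,r}(v')\tau^r$;

(ii) each $G_{j,r}$ with $r\le NK$ is either nonzero at $v$ or identically zero near $v$.

**Proof** Compose the data with the projection onto a closed ball containing $Z$ in its interior. This makes them definable on $\mathbb R^n$ and does not affect the assertions. Regard the coefficients of $P$ as parameters, and apply (F3) to $((P,v),t)\mapsto g_j(P(tv))$, with a common $N$ for all $j$. Each coefficient $G_{j,r}$ is a definable function of $(P,v)$, since it is obtained by finitely many limits.

For fixed $P$, let $W_P\subset\mathbb R^q$ be the union of the boundaries of the following sets: the fibers over $P$ of all pieces of the partitions, and the zero sets of the $G_{j,r}$ with $r\le NK$. Every $v\notin W_P$ satisfies (i) and (ii). The sets $W_P$ form a definable family of sets of dimension less than $q$.

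It remains to show that no member of such a family contains $\{1,\dots,R\}^q$ when $R$ is large. For $q=1$ this is the cardinality bound in (F1). For $q>1$, the points of $\mathbb R^{q-1}$ over which $W_P$ has an infinite fiber form a definable family of sets of dimension less than $q-1$. By induction, some grid point avoids this set. The fiber over that point has uniformly bounded cardinality, so it misses one of $1,\dots,R$. □

**Lemma 3.2** Suppose that H1 and H4 hold. Let $Z$ be a compact definable set of KKT points and $K\ge2$ an integer. There is $R$ such that each $\bar x\in Z$ has a plan of size at most $R$ with the following property. For all sufficiently small $\delta$ and all $x$ with $\|x-\bar x\|\le\delta^{2^n}$, the plan is not abandoned, and its output $y$ satisfies

$$
|f(y)-f(\bar x)|+V(y)\le\delta^{K-1}.\tag{3.1}
$$

The threshold for $\delta$ may depend on $\bar x$.

**Proof** Define $L_0=K$, $L_q=2L_{q-1}+K$ and $D=L_0L_1\cdots L_{n-1}$. Apply Lemma 3.1 with these $D$ and $K$, for $q=1,\dots,n$. Now fix $\bar x\in Z$ and translate it to the origin, so that $\|x\|\le\delta_0$.

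We construct the plan by descending induction on $q$, maintaining this assertion:

> There is a polynomial map $P_q:\mathbb R^q\to\mathbb R^n$ of degree at most $L_q\cdots L_{n-1}$, with $P_q(0)=0$, such that for $u=O(\delta_q)$ and small $\delta$, the value $T_q(u)$ is defined, its computation evaluates the data only at points $O(\delta)$, and
> $$T_q(u)=P_q(u)+O(\delta_q^{L_q}).\tag{3.2}$$

The implied constants may depend on $\bar x$ and on a bound for $\|u\|/\delta_q$, but not on $x$ or $\delta$. For $q=n$, take $P_n$ to be the identity. If $q=0$ is reached, the output is $O(\delta^K)$, and (3.1) follows.

Let $q\ge1$, and take $N$, $v$ and $G_{j,r}$ from Lemma 3.1 for $P=P_q$. Put $A=\{0\}\cup I(\bar x)$.

**Case I** Suppose that $G_{j,r}(v)=0$ for all $j\in A$ and $1\le r\le NK$. These coefficients then vanish near $v$. Hence $g_j(P_q(tv'))-g_j(0)=O(t^K)$ for $j\in A$, uniformly for $v'$ near $v$.

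End the plan with the vector $v$. Since $x_{(q)}=O(\delta_q^2)$, the output is

$$
y=P_q(\delta_qv')+O(\delta_q^{L_q}),\qquad v'=v+O(\delta_q).
$$

Thus $g_j(y)-g_j(0)=O(\delta^K)$ for $j\in A$. The inactive constraints are satisfied because $y=O(\delta)$. This proves (3.1).

**Case II** Otherwise, let $r_*\le NK$ be the least positive index for which $G_{j,r_*}(v)\ne0$ for some $j\in A$. Differentiability of the data gives $r_*\ge N$ and

$$
G_{j,N}(v)=\nabla g_j(0)^TP_q'(0)v.
$$

At a KKT point, $\nabla f$ is a linear combination of the active constraint gradients. So when $r_*=N$, we may and do choose $j\in I(\bar x)$.

Set $i=r_*-N$ and $M=NL_q$. Then

$$
G_{j,i}(v)=0,\qquad \nabla G_{j,r_*}(v)^Tv=\frac{r_*}{N}\,G_{j,r_*}(v)\ne0.\tag{3.3}
$$

The first equality follows from the minimality of $r_*$ if $i>0$, and from $g_j(0)=0$ if $i=0$. The second is Euler's identity. It applies because $G_j(tv',\tau)=G_j(v',t^{1/N}\tau)$ for $t$ near one, so that $G_{j,r}$ is locally homogeneous of degree $r/N$.

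We now evaluate (1.8) for $u=O(\delta_q^2)$. Put $\tau=\delta_q^{1/N}$, and expand $G_j(v+\eta,t)=\sum_{\gamma,r}c_{\gamma,r}\eta^\gamma t^r$ in multi-index notation. Since $(l\tau)^{-N}u=O(\tau^N)$, Taylor's formula gives

$$
\begin{aligned}
g_j\big(P_q(u+l^N\delta_qv)\big)&=G_j\big(v+(l\tau)^{-N}u,\ l\tau\big)\\
&=\sum_{r+N|\gamma|\le M}c_{\gamma,r}\,u^\gamma(l\tau)^{r-N|\gamma|}+O(\tau^{M+1}).
\end{aligned}
$$

All exponents $r-N|\gamma|$ in this sum lie in $[-M,M]$, so the weights (1.7) retain exactly the terms with exponent $i$. Moreover, $\tau^{-i}\le\delta_q^{-K}$, $\tau^M=\delta_q^{L_q}$ and $\delta_q^{L_q-K}=\delta_{q-1}^{L_{q-1}}$. Using (3.2) and the local Lipschitz continuity of $g_j$, we obtain

$$
E(u)=\Theta(u)+O(\delta_{q-1}^{L_{q-1}}),\qquad
\Theta(u)=\sum_{\substack{r-N|\gamma|=i\\ r+N|\gamma|\le M}}c_{\gamma,r}u^\gamma.\tag{3.4}
$$

The polynomial $\Theta$ does not depend on $x$ or $\delta$. Since $r_*+N\le N(K+1)\le M$, relation (3.3) gives

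$$
\Theta(0)=G_{j,i}(v)=0,\qquad\nabla\Theta(0)=\nabla G_{j,r_*}(v)\ne0.
$$

Choose a pivot $\zeta$ with $\partial_\zeta\Theta(0)\ne0$. Near the origin, the zero set of $\Theta$ is an analytic graph $\zeta=\chi(u')$ with $\chi(0)=0$.

Let $u'=O(\delta_{q-1})$. Then $\zeta_0$ and $\chi(u')$ are $O(\delta_{q-1})$. By (3.4) and $L_{q-1}\ge2$, the difference quotient used in (1.9) equals $\partial_\zeta\Theta(0)+O(\delta_{q-1})$. The mean value theorem now shows, successively for each $l$, that $\zeta_l=O(\delta_{q-1})$ and

$$
|\zeta_{l+1}-\chi(u')|\le C\delta_{q-1}|\zeta_l-\chi(u')|+C\delta_{q-1}^{L_{q-1}}.
$$

As $M\ge L_{q-1}$, it follows that $\zeta_M=\tilde\chi(u')+O(\delta_{q-1}^{L_{q-1}})$, where $\tilde\chi$ is the Taylor polynomial of $\chi$ of degree $L_{q-1}$. The induction assertion therefore holds for $q-1$, with $P_{q-1}(u')=P_q(u',\tilde\chi(u'))$.

Every $P_q$ has degree at most $D$. So Lemma 3.1 bounds $N$, $M$ and the entries of $v$ independently of $\bar x$. □

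KKT points need not be isolated, and we do not yet know that the iterates converge. We therefore need a version of Lemma 3.2 with a uniform threshold. This is the reason for using several scales $\delta$ in $Y$.

**Lemma 3.3** Suppose that H1 and H4 hold. Let $Z$ be a compact definable set of KKT points on which $f$ has a constant value $f_*$, and let $a,K$ be positive integers. There are $R$ and $\sigma_0>0$ such that, whenever $0<\sigma<\sigma_0$ and $\operatorname{dist}(x,Z)\le\sigma^{1/a}$, some $y\in Y(x,\sigma,R)$ satisfies

$$
|f(y)-f_*|+V(y)\le\sigma^K.\tag{3.5}
$$

**Proof** We use induction on $\dim Z$. The assertion is vacuous for the empty set.

Let $R'$ be given by Lemma 3.2, with $2^naK+1$ in place of $K$. For $\bar x\in Z$, let $\Delta(\bar x)$ be the supremum of those $\bar\delta\in(0,1]$ with the following property: for all $\delta\in(0,\bar\delta)$ and all $x$ with $\|x-\bar x\|\le\delta^{2^n}$, some plan of size at most $R'$ has an output $y$ with $|f(y)-f_*|+V(y)\le\delta^{2^naK}$.

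By Lemma 3.2, $\Delta>0$. There are finitely many such plans. Each uses finitely many arithmetic operations, rational powers, comparisons, and evaluations of the data in a fixed ball. Hence $\Delta$ is definable. Let $Z'\subset Z$ be the closure of its set of discontinuities, so that $\dim Z'<\dim Z$.

Given $x$ and $\sigma$, let $\bar x$ be a nearest point of $Z$ to $x$, and put $\delta=\sigma^{1/(2^na)}$. If $\delta<\Delta(\bar x)$, then (3.5) holds for any $R\ge\max\{R',2^na\}$. If $Z'$ is empty, then $\Delta$ has a positive minimum, and this covers all small $\sigma$.

Suppose instead that $Z'\neq\emptyset$ and $\Delta(\bar x)\le\delta$. For small $t>0$, the minimum of $\Delta$ over the compact set $\{x'\in Z:\operatorname{dist}(x',Z')\ge t\}$ is a positive definable function of $t$. By (F2), it is at least $t^e$ for some $e$ and all small $t$. Taking $t=\delta^{1/(2e)}$ shows that $\operatorname{dist}(\bar x,Z')<\delta^{1/(2e)}$ when $\sigma$ is small.

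Consequently $\operatorname{dist}(x,Z')\le\sigma^{1/a'}$ for small $\sigma$, with an integer $a'$ independent of $x$ and $\sigma$. The induction hypothesis for $Z'$, $a'$ and $K$ gives (3.5), after increasing $R$ and decreasing $\sigma_0$. □

**Theorem 3.1** Suppose that H1–H4 hold. Then, for any choice of the matrices $H_k$:

(i) $R_k$ is eventually equal to a constant $R$, and $|z_{k+1}|\le|z_k|^2$ for all large $k$.

(ii) The whole sequence converges R-quadratically to a KKT point $x^*$. That is, for some $\vartheta\in(0,1)$,

$$
\|x^k-x^*\|\le C\vartheta^{2^k}.
$$

(iii) There is $\bar s$ such that $\|x^{k+s}-x^*\|\le\|x^k-x^*\|^3$ for all $s\ge\bar s$ and all large $k$.

(iv) Apart from any optional work spent on choosing $B_k$ and $H_k$, iteration $k$ evaluates gradients only at $x^k$, and it uses a number of function values bounded independently of $k$. Hence $\|x^k-x^*\|\le\varepsilon$ is reached with $O(\log\log(1/\varepsilon))$ evaluations.

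**Proof** We first bound the decrease from below. Applying (F2) to $\|\nabla g_j(x)-\nabla g_j(x')\|$ and $\|x-x'\|$ shows that we may take $\varpi(t)=Ct^\theta$ in (1.12), for some $\theta>0$. Fix an integer $b$ with $(b-1)\theta>1$. For large $k$ we have $\beta_k=|z_k|$, and $t=|z_k|^{b-1}$ satisfies (1.12). So the line search makes at most $b$ trials, and

$$
F(x^k)-F_*\ge F(x^k)-F(x^{k+1})\ge\alpha|z_k|^b.\tag{3.6}
$$

Next we locate nearby KKT points. Choose a closed ball containing $(x^k,\lambda^k)$ for all large $k$. Let $S$ be the zero set of $\Phi$ in this ball, and let $Z_0$ be its projection onto the $x$-space.

The function $f$ takes only finitely many values on $Z_0$. To see this, partition $S$ into finitely many connected manifolds on each of which every $g_j$, $j\in I$, vanishes either everywhere or nowhere. Along a smooth curve in one piece, complementarity gives

$$
\frac{d}{dt}f(x(t))=-\sum_{j\in I}\lambda_j(t)\frac{d}{dt}g_j(x(t))=0.
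$$

By (F2) and (2.1), there is an integer $a$ such that $\operatorname{dist}(x^k,Z_0)\le|z_k|^{1/a}$ for large $k$. Since $f(x^k)\to F_*$ and $f(Z_0)$ is finite, the nearest points eventually lie in the compact definable set $Z=\{x\in Z_0:f(x)=F_*\}$.

(i) Suppose that $R_k\to\infty$. Apply Lemma 3.3 to $Z$, $a$ and $K=2b+1$, and call the resulting integer $\bar R$. For large $k$, there is $y^k\in Y(x^k,|z_k|,\bar R)\subseteq Y(x^k,|z_k|,R_k)$ with

$$
|f(y^k)-F_*|+V(y^k)\le|z_k|^{2b+1},\qquad\|y^k-x^k\|\le|z_k|^{1/(2\bar R)}=o(\rho_k).
$$

Eventually $R_k\ge2\bar R+1$, so Lemma 2.2 shows that $\hat y^k$ is admissible. Step 5 and inequality (3.6) at index $k+1$ then give

$$
\alpha|z_{k+1}|^b\le F(x^{k+1})-F_*\le F(\hat y^k)-F_*\le C|z_k|^{2b+1}.
$$

Thus $|z_{k+1}|\le|z_k|^2$ for large $k$, and Step 2 stops increasing $R_k$. This is a contradiction. Therefore $R_k$ is eventually constant, and the inequality in (i) follows from Step 2.

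(ii) Since $R\ge3$ and $\|d^k\|^2\le|z_k|/b_1$, Steps 4 and 5 give $\|x^{k+1}-x^k\|\le|z_k|^{1/R}$ for large $k$. By (i) the steps are summable, and the limit $x^*$ satisfies

$$
\|x^k-x^*\|\le2|z_k|^{1/R}\tag{3.7}
$$

for large $k$. Together with (i), this gives the stated rate. By Theorem 2.1, $x^*$ is a KKT point.

(iii) As $F$ is locally Lipschitz, (3.6) gives $|z_k|^b\le C\|x^k-x^*\|$. If $2^s\ge4bR$, then (i) and (3.7) yield

$$
\|x^{k+s}-x^*\|\le2|z_k|^{4b}\le C\|x^k-x^*\|^4,
$$

which proves (iii).

(iv) The line search eventually makes at most $b$ trials. The number of evaluations in Steps 4 and 5 is bounded in terms of $n$, $m$ and $R$. The total count follows from (ii). □

Part (iii) gives a Q-rate after grouping iterations, and the groups can be chosen without knowing $\bar s$. Put $k_0=0$, $s_0=s_1=1$, $k_{i+1}=k_i+s_i$ and $\ell_i=\|x^{k_{i+1}}-x^{k_i}\|$. For $i\ge1$, set $s_{i+1}=s_i+1$ if $\ell_i>\ell_{i-1}^2$, and $s_{i+1}=s_i$ otherwise.

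**Corollary 3.1** Under H1–H4, $s_i$ is eventually constant, and

$$
\|x^{k_{i+1}}-x^*\|\le(1+o(1))\|x^{k_i}-x^*\|^2.
$$

**Proof** Suppose that $s_i\to\infty$. Then Theorem 3.1(iii) gives $\ell_i=(1+o(1))\|x^{k_i}-x^*\|$, and hence $\ell_i\le\ell_{i-1}^2$ for large $i$, a contradiction. So $s_i$ is eventually constant, and $\ell_i\le\ell_{i-1}^2$ for large $i$. Since $\ell_i\to0$, summing the later steps gives $\|x^{k_i}-x^*\|=(1+o(1))\ell_i$. The assertion follows. □

A $C^2$ function need not be subanalytic. The last theorem of this section covers the setting of [1], by the classical argument of [20].

**Theorem 3.2** Suppose that H1–H3 hold and that the data are $C^2$ near an accumulation point $x^*$. Suppose that the active gradients at $x^*$ are linearly independent, with multiplier $\lambda^*$. Suppose also that $H_*=\nabla^2_{xx}L(x^*,\lambda^*)$ is positive definite on

$$
\{d:\nabla g_j(x^*)^Td=0\text{ whenever }j\in I_2\text{ or }\lambda_j^*>0\}.
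$$

Then $x^k\to x^*$. If, in addition, the system in (1.6) is eventually nonsingular and $(H_k-H_*)\tilde d^k=o(\|\tilde d^k\|)$, the convergence is Q-superlinear. Both additional conditions hold when $H_k$ is a forward-difference Jacobian of $\nabla_xL(\cdot,\lambda^k)$ at $x^k$ with increments tending to zero.

**Proof** Put $\varepsilon_k=\|x^k-x^*\|$. The hypotheses imply the error bound $\|x-x^*\|\le C\|\Phi(x,\lambda)\|$ near $(x^*,\lambda^*)$ [4, 19]. The multiplier is unique, so (2.1) gives $\varepsilon_k\le C|z_k|^{1/2}$ whenever $k$ is large and $x^k$ lies in a fixed small ball about $x^*$. Since $z_k$ and the steps tend to zero, the iterates eventually stay in this ball. Hence $(x^k,\lambda^k)\to(x^*,\lambda^*)$ and $\varepsilon_k=o(\rho_k)$, so $A_k=I(x^*)$ for large $k$.

The matrix in (1.6) formed at $x^*$ with $H_*$ is nonsingular. Forward-difference matrices converge to $H_*$, which proves the last assertion of the theorem.

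Under the two additional conditions, expanding (1.6) about $(x^*,\lambda^*)$ gives

$$
\|x^k+\tilde d^k-x^*\|+\|\tilde\lambda^k-\lambda^*_{A_k}\|\le o(\varepsilon_k)+o(\|\tilde d^k\|)+C\varepsilon_k\|\tilde\lambda^k-\lambda^*_{A_k}\|.
$$

So $x^k+\tilde d^k-x^*=o(\varepsilon_k)$. Since $J_kJ_k^+$ is the identity, the point $y$ in (1.6) satisfies $y-x^*=o(\varepsilon_k)$ and $g_{A_k}(y)=o(\varepsilon_k^2)$. Expanding $L(y,\lambda^*)$ gives $f(y)=F_*+o(\varepsilon_k^2)$. By Lemma 2.2 and $R_k\ge3$, the point $\hat y$ is eventually admissible, and

$$
F(x^{k+1})-F_*\le o(\varepsilon_k^2).\tag{3.8}
$$

Write $h_k=h(x^k)$. By (1.2) and Lemma 1.1, $V(x^k+p^k)=o(h_k)$. Robinson's bound $\operatorname{dist}(x,X)\le CV(x)$ near $x^*$ [21] gives a point $x'\in X$ with $x'=x^k+p^k+o(h_k)$. Second-order sufficiency implies quadratic growth on $X$, with some constant $\kappa>0$. Using Step 1, we obtain for large $k$

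$$
F(x^k)\ge f(x^k)+\nabla f(x^k)^Tp^k+h_k\ge F_*+\kappa\|x'-x^*\|^2+\tfrac12h_k\ge F_*+\tfrac12\kappa\varepsilon_k^2.
$$

This inequality at index $k+1$, combined with (3.8), gives $\varepsilon_{k+1}=o(\varepsilon_k)$. □

**Remark 2** Without H4, we do not claim that $R_k$ stays bounded. Theorems 2.1 and 3.2 use only $R_k\ge3$, so they remain valid if $R_k$ is capped or the ray correction is omitted.

## 4 An example and a lower bound

No numerical experiments are reported. We give an example that shows the scope of Theorem 3.1, and then prove that its evaluation count has the best possible order.

**Example** Consider

$$
\min\ x_3+|x_2-x_1^2|^{3/2}+\max\{0,x_1^2-1\}^6\quad\text{s.t.}\quad -x_3\le0,\quad -x_3-(x_2-x_1^2)^2\le0.
$$

The data are $C^1$ and semialgebraic, and H2 holds with $p=(0,0,1)$. The feasible level sets are bounded, so H3 holds as well. The KKT points form the arc of minimizers $\{(t,t^2,0):|t|\le1\}$.

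At every point of this arc, the two active gradients coincide and $\nabla f$ is not locally Lipschitz. At its endpoints, even quadratic growth relative to the solution set fails. Nevertheless, from every feasible starting point, the algorithm either stops at a minimizer or converges R-quadratically to one.

The following lower bound adapts the perturbation argument used for root finding by Brent, Winograd and Wolfe [22].

**Theorem 4.1** Consider any deterministic method that chooses real points $x_0,x_1,\dots$ using the values of $f$ and $f'$ at the earlier points. There is a real-analytic $f$ with $\frac12\le f''\le\frac32$ whose minimizer $x^*$ satisfies $|x_k-x^*|\ge200^{-4^k}$ for all $k$.

**Proof** Put $r_k=200^{-4^k}$ and $f_0(x)=x^2/2$. Suppose that $f_k$ has been constructed, with $\frac12\le f_k''\le\frac32$ and minimizer $a_k$. Let $x_k$ be the point chosen in response to the values of $f_k$ and $f_k'$ at $x_0,\dots,x_{k-1}$. Define

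$$
f_{k+1}=f_k+\eta_k\psi_k,\qquad \psi_k(x)=\sin(x-a_k)\prod_{i<k}\frac{(x-x_i)^2}{1+(x-x_i)^2},\qquad \eta_k=\pm\frac{3r_k}{\psi_k'(a_k)}.
$$

Assume inductively that $|a_k-x_i|\ge r_i$ for $i<k$. Then $\psi_k'(a_k)\ge\prod_{i<k}(r_i^2/2)$, so

$$
|\eta_k|\le3\cdot2^k\,200^{-(4^k+2)/3}\le3\cdot2^k\,200^{-k-1}.
$$

On the complex strip $|\operatorname{Im}x|\le\frac12$ we have $|\psi_k|\le2\cdot3^k$. Cauchy's estimate gives $|\psi_k''|\le16\cdot3^k$ on $\mathbb R$. Since $\sum_k48\cdot6^k\,200^{-k-1}<\frac12$, the bounds on the second derivative persist.

As $|f_{k+1}'(a_k)|=3r_k$, we have $2r_k\le|a_{k+1}-a_k|\le6r_k$. Choose the sign of $\eta_k$ so that the minimizer moves away from $x_k$. Then $|a_{k+1}-x_k|\ge2r_k$. The inequality $6\sum_{l>i}r_l\le r_i$, valid for every $i$, now preserves the induction hypothesis.

The perturbation series converges uniformly on the strip, so $f=\lim f_k$ is real-analytic. Its minimizer $x^*=\lim a_k$ satisfies $|x^*-x_k|\ge r_k$. Each $\psi_k$ vanishes to second order at $x_0,\dots,x_{k-1}$, so the method applied to $f$ produces exactly the points constructed. □
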